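# A Direct Proof of the Mistake Bound for Interclass Hypothesis Sharing

Claude

*Autonomous unpublished manuscript*

## Abstract

Fink, Shalev-Shwartz, Singer and Ullman proved that their multiclass Perceptron with shared hypotheses makes at most $L+C+\sqrt{LC}$ mistakes, where $L$ is the cumulative hinge-loss of any competitor and $C$ is its complexity. The shortest earlier proofs we know first bound the number of mistakes in terms of itself, then solve the resulting inequality, and finally relax the solution. We give a self-contained proof that needs no such inequality. When the weights are measured from a fixed multiple of the competitor, two telescoping sums and one application of the Cauchy–Schwarz inequality give the bound in its final form. The assumptions and constants are unchanged, and no parameter is tuned.

## 1. Introduction

An archivist files documents as they arrive and opens a folder whenever a new subject appears. Some clues point to one folder, while others are useful for a whole family of folders, including ones not yet opened. The general mixing algorithm of Fink et al. (2006) is a Perceptron for tasks of this kind. It attaches weight vectors to sets of classes, so that a lesson learned on one class carries over to its relatives. Their main theorem bounds its number of mistakes $M$ by

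$$M \le L+C+\sqrt{LC}\,. \tag{1}$$

They prove this by reduction to a lemma on sequences of vectors, for whose proof they refer to Gentile (2003).

Our proof draws on two classical ways of analyzing the Perceptron. The first, which we call the *inner-product* argument, is due to Block (1962) and Novikoff (1962). It compares the norm of the weight vector to its inner product with the competitor. Wang et al. (2013, Theorem 12) use it to prove the binary case of Eq. (1), recovering the bounds of Gentile (2003) and Shalev-Shwartz and Singer (2005). Mohri and Rostamizadeh (2013) use it for more general losses. Related multiclass bounds appear in Beygelzimer et al. (2017) and Rachkovskij et al. (2026). This argument is the simplest earlier route to Eq. (1) that we know, and we take it as our benchmark.

The second, the *distance* argument, shows that updates move the weights toward a multiple of the competitor. For separable data it goes back to Ridgway (1962); see Block and Levin (1970) and the recent account of Bauschke and Tung (2026). Gentile and Warmuth (1998) use distances to a competitor to obtain hinge-loss bounds.

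Our contribution is to run the first argument from the center used by the second. The entire concluding stage of the usual proof then disappears. The ingredients are classical, but we are not aware of an earlier proof that combines them in this way. Sec. 3 explains the saving. Sec. 4 contains the complete proof and does not depend on Sec. 3 or on any cited result.

## 2. Problem Setting

We adopt the setting of Fink et al. (2006). Examples $(\mathbf{x}_1,y_1),\ldots,(\mathbf{x}_m,y_m)\in\mathbb{R}^n\times\mathcal{Y}$ arrive one at a time, where $\mathcal{Y}$ is finite. At trial $t$ the learner knows only the labels in $\mathcal{Y}_t=\{y_1,\ldots,y_{t-1}\}$.

Sharing is specified by a collection $\mathcal{T}$ of functions $\tau:\mathcal{Y}\to\{0,1\}$. Each $\tau$ has a feature mapping $\boldsymbol{\phi}^\tau$ from $\mathbb{R}^n\times\mathcal{Y}$ into a real inner-product space $\mathcal{H}^\tau$. These spaces may have any dimension, so kernels are covered. Weights $W=(\mathbf{w}^\tau)_{\tau\in\mathcal{T}}$ define the hypothesis

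$$h_W(\mathbf{x},r)=\sum_{\tau\in\mathcal{T}}\tau(r)\,\langle\mathbf{w}^\tau,\boldsymbol{\phi}^\tau(\mathbf{x},r)\rangle\,.$$

The *general mixing algorithm* starts from $W_1=0$ and predicts a label $\hat y_t\in\mathcal{Y}_t$ that maximizes $h_{W_t}(\mathbf{x}_t,\cdot)$. Ties and the first prediction are resolved arbitrarily. Trial $t$ counts as a *mistake* if $y_t\in\mathcal{Y}_t$ and $\hat y_t\ne y_t$. The weights change only on mistakes, according to

$$\mathbf{w}^\tau_{t+1}=\mathbf{w}^\tau_t+\tau(y_t)\,\boldsymbol{\phi}^\tau(\mathbf{x}_t,y_t)-\tau(\hat y_t)\,\boldsymbol{\phi}^\tau(\mathbf{x}_t,\hat y_t)\qquad(\tau\in\mathcal{T})\,. \tag{2}$$

A competitor is a hypothesis $h^\star=h_U$ with arbitrary weights $U=(\mathbf{u}^\tau)_{\tau\in\mathcal{T}}$. Its hinge-loss on trial $t$ is

$$\ell_t=\Big(1-h^\star(\mathbf{x}_t,y_t)+\max_{r\in\mathcal{Y}_t\setminus\{y_t\}}h^\star(\mathbf{x}_t,r)\Big)_+\,, \tag{3}$$

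where $(a)_+=\max\{a,0\}$. We put $\ell_t=0$ if $y_t\notin\mathcal{Y}_t$ or if the maximum is over an empty set. Let

$$\rho=\max_{r\in\mathcal{Y}}\sum_{\tau\in\mathcal{T}}\tau(r)\,,\qquad R=2\max_{t,r,\tau}\tau(r)\,\|\boldsymbol{\phi}^\tau(\mathbf{x}_t,r)\|\,.$$

The cumulative loss and the complexity of $h^\star$ are

$$L=\sum_{t=1}^m\ell_t\,,\qquad C=\rho R^2\sum_{\tau\in\mathcal{T}}\|\mathbf{u}^\tau\|^2\,. \tag{4}$$

## 3. Mixing the inner-product and distance arguments

In this section we recall where each classical argument needs extra work. Write $\mathbf{w}$ for the final weights and $\mathbf{u}$ for the competitor, each viewed as one long vector. Let $B>0$ bound the squared norm of an update, and let $C=B\|\mathbf{u}\|^2$.

The inner-product argument uses two telescoping sums to show that $\langle\mathbf{u},\mathbf{w}\rangle\ge M-L$ and $\|\mathbf{w}\|^2\le BM$. The Cauchy–Schwarz inequality then gives

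$$M\le L+\sqrt{CM}\,. \tag{5}$$

Since $M$ appears on both sides, a second stage is required. One solves a quadratic inequality in $\sqrt M$, squares the solution, and uses the subadditivity of the square root:

$$M\le\Big(\tfrac12\sqrt C+\tfrac12\sqrt{C+4L}\Big)^2=L+\tfrac12C+\tfrac12\sqrt{C^2+4LC}\le L+C+\sqrt{LC}\,. \tag{6}$$

Alternatively, one deduces the weaker bound $\sqrt M\le\sqrt L+\sqrt C$ from Eq. (5) and substitutes it back into Eq. (5).

The distance argument bounds $\|\mathbf{w}-sB\mathbf{u}\|^2$ for a scale $s>1/2$. Because this square is nonnegative, it obtains $(2s-1)M\le 2sL+s^2C$. The choice $s=1$ gives the familiar bound $M\le 2L+C$ (see Blum et al., 2020). No fixed scale brings the coefficient of $L$ down to one. To reach Eq. (1), one must tune $s$ to the data and then simplify the result.

We keep $s=1$ and make use of the final distance instead of discarding it. If $M\ge L+C$, this distance is at most $\sqrt{BL}$, a quantity that does not involve $M$. We therefore apply Cauchy–Schwarz to $\mathbf{w}-B\mathbf{u}$ in place of $\mathbf{w}$. At the cost of one more term in the expansion of a square, the steps that used to end at Eq. (5) now end at Eq. (1).

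## 4. A direct analysis of the general mixing algorithm

We first carry out the argument for an arbitrary sequence of vectors. The following statement includes the lemma that Fink et al. use without proof.

**Lemma 1** *Let $\mathbf{u},\mathbf{a}_1,\ldots,\mathbf{a}_M$ be vectors in a real inner-product space, and put $\mathbf{w}_i=\sum_{j<i}\mathbf{a}_j$ for $1\le i\le M+1$. Let $B,L\ge0$ and $C=B\|\mathbf{u}\|^2$. Suppose that for all $i\le M$,*

$$\langle\mathbf{w}_i,\mathbf{a}_i\rangle\le0\,,\qquad\|\mathbf{a}_i\|^2\le B\,,\qquad\langle\mathbf{u},\mathbf{a}_i\rangle\ge1-\xi_i\,,$$

*where $\sum_i\xi_i\le L$. Then $M\le L+C+\sqrt{LC}$.*

**Proof** We may assume that $M\ge L+C$, since otherwise there is nothing to prove. Put $\mathbf{d}_i=\mathbf{w}_i-B\mathbf{u}$, so that $\langle\mathbf{u},\mathbf{d}_1\rangle=-C$ and $\|\mathbf{d}_1\|^2=BC$. Since $\mathbf{d}_{i+1}=\mathbf{d}_i+\mathbf{a}_i$,

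$$\begin{aligned}
\|\mathbf{d}_{i+1}\|^2-\|\mathbf{d}_i\|^2&=2\langle\mathbf{w}_i,\mathbf{a}_i\rangle+\|\mathbf{a}_i\|^2-2B\langle\mathbf{u},\mathbf{a}_i\rangle\le B(2\xi_i-1)\,,\\
\langle\mathbf{u},\mathbf{d}_{i+1}\rangle-\langle\mathbf{u},\mathbf{d}_i\rangle&=\langle\mathbf{u},\mathbf{a}_i\rangle\ge1-\xi_i\,.
\end{aligned}$$

Summing the first line over $i$ gives

$$\|\mathbf{d}_{M+1}\|^2\le B(C+2L-M)\le BL\,. \tag{7}$$

Summing the second line and applying Cauchy–Schwarz gives

$$M-L-C\le\langle\mathbf{u},\mathbf{d}_{M+1}\rangle\le\|\mathbf{u}\|\sqrt{BL}=\sqrt{LC}\,.\qquad\blacksquare$$

It remains to check the three conditions for the algorithm. For this we stack the weight vectors as Fink et al. do, in the manner of Kesler's construction (Duda & Hart, 1973).

**Theorem 1** (Fink et al., 2006) *For every sequence of examples and every competitor $h^\star$, with $L$ and $C$ as in Eq. (4), the number $M$ of mistakes made by the general mixing algorithm satisfies*

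$$M\le L+C+\sqrt{LC}\,.$$

**Proof** Regard $W_t$, $U$ and $V_t^r=(\tau(r)\,\boldsymbol{\phi}^\tau(\mathbf{x}_t,r))_{\tau\in\mathcal{T}}$ as vectors in the orthogonal direct sum of the spaces $\mathcal{H}^\tau$. Then $h_W(\mathbf{x}_t,r)=\langle W,V_t^r\rangle$ for every $W$. By Eq. (2), a mistake on trial $t$ adds $A_t=V_t^{y_t}-V_t^{\hat y_t}$ to the weights, so $W_t$ is the sum of the earlier updates. On each mistake trial the following hold.

- $\langle W_t,A_t\rangle\le0$, because $\hat y_t$ has the highest score in $\mathcal{Y}_t$ and $y_t\in\mathcal{Y}_t$.
- $\|A_t\|\le\|V_t^{y_t}\|+\|V_t^{\hat y_t}\|\le\sqrt\rho\,R$, because each $V_t^r$ has at most $\rho$ nonzero blocks, each of norm at most $R/2$.
- $\langle U,A_t\rangle\ge1-\ell_t$, because $\hat y_t$ is one of the labels in the maximum in Eq. (3).

The losses are nonnegative, so those of the mistake trials sum to at most $L$. Applying Lemma 1 to the $M$ updates in order, with $\mathbf{u}=U$, $B=\rho R^2$ and $\xi_i$ the loss on the $i$'th mistake trial, proves the theorem. ∎

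## 5. Discussion

We proved the hypothesis sharing bound without an implicit inequality or a tuned parameter. The proof never divides, so the cases $L=0$, $C=0$ and $R=0$ need no separate treatment. The benchmark proof was already short, and the saving is a specific one: its second stage is removed, while the reduction from classes to vectors stays as it was.

Each term of the bound now has its own source. The term $L$ is the progress along $U$ that the competitor's losses can cancel. The term $C$ is the progress needed to get from the origin to the point $\rho R^2U$. The term $\sqrt{LC}$ bounds the overshoot beyond that point, because by Eq. (7) a run with at least $L+C$ mistakes ends within distance $R\sqrt{\rho L}$ of it.

Moving the center also loses no information. Suppose that $E=M-L-C$ is positive. Using the middle expression of Eq. (7) in the last step of the lemma gives $E^2\le C(L-E)$, which rearranges to $(M-L)^2\le CM$. The slightly sharper intermediate bound in Eq. (6) therefore follows from the same two sums, and it holds trivially when $E\le0$.
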